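# A Short Proof of the Concave Mirsky Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Audenaert–Foucart inequality $\sum_i |f(\sigma_i(X))-f(\sigma_i(Y))|\le \sum_i f(\sigma_i(X-Y))$, in which $X,Y$ are complex matrices of the same size and $f:\mathbb{R}_+\to\mathbb{R}_+$ is concave with $f(0)=0$. The proof reads what it needs from the eigenvalues and the trace of one Hermitian matrix. It involves no approximation of $f$, and it does not assume the classical Mirsky inequality. A few more lines give Audenaert's version for incomplete sums.

*Key words and phrases:* Mirsky inequality, singular values, concave functions, interlacing, low-rank recovery.

*AMS classification:* 15A18, 15A42, 15A45.

&nbsp;

One way to recover a low-rank matrix from linear measurements is to minimize $\sum_i f(\sigma_i(Z))$ over the matrices $Z$ consistent with the data. Here $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ are the singular values of $Z$, and $f:\mathbb{R}_+\to\mathbb{R}_+$ is concave with $f(0)=0$. The null space analysis of this method rests on the inequality

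$$\sum_i |f(\sigma_i(X))-f(\sigma_i(Y))|\le \sum_i f(\sigma_i(X-Y)).$$

For $f(x)=x$, it is due to Mirsky [8]. It was conjectured in [9] for $f(x)=x^q$, $0<q<1$, and by Miao in general [2, Conjecture 6]. Audenaert [1] proved it, for incomplete sums as well, by combining Thompson–Freede inequalities. The simplest earlier proof that we know is Foucart's [3], which treats complete sums. It passes to square matrices, approximates $f$ by positive combinations of the hook functions $\min\{t,x\}$, and reduces to the case where $X-Y$ has rank one. It then concludes by invoking both Mirsky's inequality and Thompson's interlacing theorem for singular values [11].

The proof below keeps Foucart's passage to rank one. It dispenses with the other two reductions and quotes neither theorem. When $X-Y$ has rank one, a single Hermitian matrix shows that the intervals between $\sigma_i(X)$ and $\sigma_i(Y)$ do not overlap and have total length at most $\sigma_1(X-Y)$. Sliding these intervals toward the origin then settles every $f$ at once.[^1]

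We use three textbook facts.

* If $A$ is an $N\times N$ Hermitian matrix and $C=A+ww^*$ for a vector $w$, then their eigenvalues interlace [5, Corollary 4.3.9]:
$$\lambda_1(C)\ge\lambda_1(A)\ge\lambda_2(C)\ge\lambda_2(A)\ge\cdots\ge\lambda_N(C)\ge\lambda_N(A).$$
This follows from the min-max principle, since the quadratic form of $C$ dominates that of $A$ and agrees with it on $w^\perp$.

* If $M\in\mathbb{C}^{n_1\times n_2}$ and $n=\min\{n_1,n_2\}$, then the singular value decomposition shows that $\widehat M:=\begin{bmatrix}0&M\\ M^*&0\end{bmatrix}$ has the eigenvalues
$$\sigma_1(M),\ \ldots,\ \sigma_n(M),\ \underbrace{0,\ \ldots,\ 0}_{|n_1-n_2|},\ -\sigma_n(M),\ \ldots,\ -\sigma_1(M).$$

* A concave function $f:\mathbb{R}_+\to\mathbb{R}_+$, continuous at $0$ or not, is nondecreasing. For each $\delta\ge0$, its increment $f(x+\delta)-f(x)$ is nonincreasing in $x$.

**Theorem 1.** Suppose that $f:\mathbb{R}_+\to\mathbb{R}_+$ is concave and vanishes at $0$. For any $X,Y\in\mathbb{C}^{n_1\times n_2}$, with $n:=\min\{n_1,n_2\}$, one has

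$$\sum_{i=1}^{n}|f(\sigma_i(X))-f(\sigma_i(Y))|\le\sum_{i=1}^{n}f(\sigma_i(X-Y)).\tag{1}$$

*Proof.* In the first two steps, we assume that $X-Y=s\,uv^*$ with $s\ge0$ and unit vectors $u,v$. Let $a_i$ be the larger and $b_i$ the smaller of $\sigma_i(X)$ and $\sigma_i(Y)$.

*Step 1: Locating the intervals $[b_i,a_i]$.* The vectors $w_\pm:=\sqrt{s/2}\begin{bmatrix}u\\ \pm v\end{bmatrix}$ satisfy $\widehat X-\widehat Y=w_+w_+^*-w_-w_-^*$, so we may define

$$C:=\widehat X+w_-w_-^*=\widehat Y+w_+w_+^*.$$

The eigenvalues of $C$ interlace both those of $\widehat X$ and those of $\widehat Y$. Therefore

$$a_{i+1}\le\lambda_{i+1}(C)\le b_i\qquad\text{for }1\le i<n,\tag{2}$$

and

$$s=\operatorname{tr}C\ \ge\sum_{j=1}^{n_1+n_2}\max\{\lambda_j(\widehat X),\lambda_j(\widehat Y)\}=a_1+\cdots+a_n-b_n-\cdots-b_1.\tag{3}$$

*Step 2: Sliding them toward the origin.* Put $t_i:=\sum_{j>i}(a_j-b_j)$ for $0\le i\le n$. Then $t_n=0$, and $t_0\le s$ by (3). For $i\ge1$, the intervals $[b_j,a_j]$ with $j>i$ lie in $[0,b_i]$ and have disjoint interiors by (2), so $t_i\le b_i$. Hence $[t_i,t_{i-1}]$ is the interval $[b_i,a_i]$ translated to the left, and concavity gives

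$$\sum_{i=1}^n\big(f(a_i)-f(b_i)\big)\le\sum_{i=1}^n\big(f(t_{i-1})-f(t_i)\big)=f(t_0)\le f(s).$$

This is (1) for $X-Y=s\,uv^*$.

*Step 3: Adding up.* In general, take a singular value decomposition $X-Y=\sum_{k=1}^n s_ku_kv_k^*$, and go from $Y$ to $X$ by adding its terms one at a time. By Step 2, the $k$th addition moves the vector $\big(f(\sigma_i(\cdot))\big)_{i=1}^n$ by at most $f(s_k)$ in the $\ell_1$-norm. The triangle inequality yields (1). $\square$

We turn to two consequences. The first is Audenaert's stronger statement [1, Theorem 1], which is not covered in [3]. We obtain it by splitting $X-Y$ at one of its singular values, in the spirit of Li and Mathias's proof [7] of the Lidskii–Mirsky–Wielandt theorem.

**Theorem 2.** Under the assumptions of Theorem 1, every set $I\subseteq\{1,\ldots,n\}$ of size $m\ge1$ satisfies

$$\sum_{i\in I}|f(\sigma_i(X))-f(\sigma_i(Y))|\le\sum_{k=1}^{m}f(\sigma_k(X-Y)).\tag{4}$$

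*Proof.* Take a singular value decomposition $X-Y=\sum_k s_ku_kv_k^*$ with $s_k=\sigma_k(X-Y)$, and set

$$\tau:=s_m,\qquad E:=\frac12\sum_{k=1}^n\min\{s_k,\tau\}\,u_kv_k^*,\qquad X':=X-E,\qquad Y':=Y+E.$$

The singular values of $X'-Y'$ are $\max\{s_k-\tau,0\}$.

The map $p(x):=\max\{x-\tau/2,0\}$ is nonnegative, nondecreasing, and 1-Lipschitz. Thus the conclusions $a_{i+1}\le b_i$ and $\sum_i(a_i-b_i)\le s$ of Step 1 persist when $a_i,b_i$ are replaced by $p(a_i),p(b_i)$. Steps 2 and 3 then show that (1) remains true when $p$ is applied to each singular value on its left-hand side. We use this for the pair $X',Y'$ and the nonnegative concave function $x\mapsto f(\tau+x)-f(\tau)$. With $x_i:=\tau+p(\sigma_i(X'))$ and $y_i:=\tau+p(\sigma_i(Y'))$, the result reads

$$\sum_{i=1}^n|f(x_i)-f(y_i)|\le\sum_{k=1}^m\big(f(s_k)-f(\tau)\big).\tag{5}$$

By the min-max principle, $|\sigma_i(X')-\sigma_i(X)|\le\sigma_1(E)=\tau/2$. So $x_i=\max\{\sigma_i(X')+\tau/2,\ \tau\}$ lies between $\sigma_i(X)$ and $\sigma_i(X)+\tau$, and hence $f(x_i)-f(\sigma_i(X))\in[0,f(\tau)]$. Likewise, $f(y_i)-f(\sigma_i(Y))\in[0,f(\tau)]$. It follows that

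$$|f(\sigma_i(X))-f(\sigma_i(Y))|\le f(\tau)+|f(x_i)-f(y_i)|.$$

Summing over $i\in I$ and using (5) gives (4). $\square$

The second consequence is the null space characterization stated in [3, Theorem 2], whose standard derivation we recall. For $f$ as in Theorem 1, write $F(Z):=\sum_i f(\sigma_i(Z))$, and let $\mathcal{A}$ be a linear map on $\mathbb{C}^{n_1\times n_2}$. Then each $X$ of rank at most $r$ is the only minimizer of $F$ on $X+\ker\mathcal{A}$ exactly when

$$\sum_{i\le r}f(\sigma_i(M))<\sum_{i>r}f(\sigma_i(M))\qquad\text{for every nonzero }M\in\ker\mathcal{A}.\tag{6}$$

Indeed, if (6) holds, then (1) gives, for such $X$ and $M$,

$$F(X-M)\ge\sum_{i\le r}\big(f(\sigma_i(X))-f(\sigma_i(M))\big)+\sum_{i>r}f(\sigma_i(M))>F(X).$$

Conversely, when $X$ consists of the first $r$ terms of a singular value decomposition of $M$, the inequality $F(X)<F(X-M)$ is the one in (6).

[^1]: The individual devices have precedents. Taking the trace of a common upper bound is a known way to compare the spectra of two Hermitian matrices; see [4, Section 15]. The estimates (2) and (3) obtained from $C$ are the rank-one cases of Thompson's and Mirsky's inequalities, and Foucart [3] uses the former in the same form $a_{i+1}\le b_i$. The sliding estimate in Step 2 is a form of Szegő's inequality for alternating sums [10]. Step 3 is Step 1b of [3]. For self-adjoint operators, a related use of rank-one pieces appears in Hundertmark and Simon's bound on the spectral shift function [6].
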